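\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title[Capital guarantees without options]{The worst case cost of a capital guarantee when the put is not traded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the American put of option based portfolio insurance controls the utility cost of a deterministic capital guarantee in an incomplete market, where the put need not be replicable. The policyholder invests, consumes and buys life insurance in a semimartingale market. We assume that relative risk aversion is at most $\gamma$, that the unrestricted problem has an optimal martingale measure, and that its optimal wealth loses at most a fraction $a<1$ in one jump. Let $q$ bound the price of the put under that measure. For a fixed guarantee level and small $q$ and $a$, the worst case cost has the exact order $a^2+q\log(1/q)$ if $\gamma\le1$, and $a^2+q^{2/(1+\gamma)}$ if $\gamma>1$. An explicit strategy without options attains this order. For $a=0$ we find the leading constant when $\gamma>1$, and the exact worst case cost of a constant guarantee on a pure pension.
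\end{abstract}

\maketitle

\section{Introduction}

Richard \cite{richard} added life insurance to the consumption-investment problem of Merton \cite{merton}. In a complete market, the effect of a lower bound on wealth is well understood, by the work of He and Pag\`es \cite{hepages}, El Karoui and Jeanblanc-Picqu\'e \cite{ekj} and El Karoui {\it et al.} \cite{ekjl}. The solution is option based portfolio insurance (OBPI): one holds units of the unrestricted optimal portfolio, which we call the {\it fund}, and an American put on these units. Kronborg and Steffensen \cite{kronborg} applied this method to life insurance.

Guambe and Kufakunesu \cite{gk} proposed the same rule for an incomplete market with jumps and stochastic volatility. They price the put under the optimal martingale measure of the unrestricted problem. However, the put is not one of the assets of that market, and in general it cannot be replicated there (see the Remark in Section 3). This leaves two questions. What should a policyholder do who cannot buy the put? Does its price still say what the guarantee costs?

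To our knowledge, earlier work does not answer them. Mostovyi and S\^irbu \cite{ms} prove existence and duality under a borrowing constraint in general incomplete markets, but do not estimate the cost of the constraint. Fictitious completions bound the value from above (Karatzas {\it et al.} \cite{klsx}, Guasoni and Wang \cite{gw}), and so bound the cost from below. The price used in \cite{gk} is the marginal price of Davis \cite{davis}. Its corrections are known for a small quantity of a fixed claim (Kramkov and S\^irbu \cite{ks}), whereas a guarantee must be met in full. Constant proportion and Az\'ema--Yor strategies respect a floor without options when prices are continuous (Black and Perold \cite{bp}, Schied \cite{schied}, Carraro {\it et al.} \cite{ceo}; see Cont and Tankov \cite{ct} for jumps). We know of no bound for their utility loss in terms of the American put.

In this paper, we answer both questions up to sharp worst case bounds. The market is a semimartingale market in which the unrestricted problem has an optimal martingale measure. The guarantee is deterministic and continuous, relative risk aversion lies in $[\gamma_0,\gamma]$, and the fund loses at most a fraction $a<1$ in one jump. Initial wealth is $1$, and $\kappa<1$ is the highest discounted level of the guarantee. Let $P(\lambda)$ be the price of the put on $\lambda$ units of the fund. Let $\LL^K$ be the utility cost of the guarantee, divided by the marginal utility of wealth. We prove the following.

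\begin{enumerate}
\item In every such market, for $0<\delta\le\min(1/2,1-\kappa)$,
\[
\bigl(1-(1+\delta)^{-\gamma_0}\bigr)P(1+\delta)\le\LL^K\le\frac{C_\gamma h_\gamma(\delta)}{1-a}\,P\bigl((1-a)(1-\delta)\bigr),
\]
where $h_\gamma(\delta)=\log(1/\delta)$ for $\gamma\le1$ and $h_\gamma(\delta)=\delta^{1-\gamma}$ for $\gamma>1$ (Theorem \ref{twosided}). The upper bound comes from an explicit strategy in the fund and the riskless account, computed from the path of the fund.
\item For fixed $\kappa\in(0,1)$ and small $q$ and $a$, the largest cost compatible with $P(1)\le q$ has the exact order
\[
a^2+q\log(1/q)\quad(\gamma\le1),\qquad a^2+q^{2/(1+\gamma)}\quad(\gamma>1).
\]
For $\gamma>1$ and $a=0$ we also find the leading constant (Theorem \ref{main}).
\item For a constant guarantee on a pure pension and $a=0$, we compute this largest cost exactly (Theorem \ref{european}).
\end{enumerate}

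If the put were traded, the cost would be $O(q)$. So the OBPI rule can understate the cost by an unbounded factor, even with continuous prices. For example, take $\gamma=3$, $\kappa=0.8$ and a put worth one basis point. OBPI then loses at most about $0.05\%$ of initial wealth, while the true cost can be about $3.9\%$. We do not compute the restricted optimizer in a given market, and we do not treat the guarantee of \cite{kronborg,gk} that depends on past consumption.

Section 2 sets up the model, and Section 3 introduces the fund and the put. In Section 4, we construct the strategy and estimate its loss. Section 5 determines the worst case, and Section 6 concludes.

\section{The Financial Model}

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. The interest rate $r$, the force of mortality $\mu\ge0$ and the labor income are deterministic and bounded. The cumulative excess returns of the risky assets form an $\mathbb R^d$-valued semimartingale $S$. The model of \cite{gk} is the case where $S$ is a jump-diffusion with a stochastic factor.

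We discount all amounts at the rate $r+\mu$, and include in the wealth the actuarial value $g(t)$ of future income. The unit of money is chosen so that initial wealth equals $1$. A strategy consists of a predictable $S$-integrable portfolio $\pi$, a consumption rate $c\ge0$ and a sum insured $p\ge0$, the last two being progressively measurable. Its wealth is
\begin{equation}\label{wealth}
X_t=1+\int_0^t\pi_s\,dS_s-\int_0^t(c_s+\mu(s)p_s)\,ds .
\end{equation}
A lower bound $k(t)$ on the undiscounted financial wealth becomes the floor
\[
K_t=e^{-\int_0^t(r(s)+\mu(s))ds}\,(k(t)+g(t)).
\]
We assume that $K$ is deterministic, continuous and nonnegative, with $\kappa:=\max K<1$.

\begin{definition}
A strategy is {\it admissible} if $X\ge0$. It {\it meets the guarantee} if $X_t\ge K_t$ for all $t\in[0,T]$.
\end{definition}

The policyholder maximizes
\[
J(\pi,c,p)=\mathbb E\Bigl[\int_0^T\bigl(U_1(t,c_t)+\mu(t)U_2(t,p_t)\bigr)dt+U_3(X_T)\Bigr].
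\]
Discounting and survival probabilities are absorbed in the measurable functions $U_i$. We also allow the {\it pure pension case}, in which the integral is absent and $c=p=0$.

\begin{itemize}
\item[${\bf(A_1)}$] Each utility $U$ is $C^2$ in its money variable $z>0$, with $U'>0$ and $\gamma_0\le-zU''(z)/U'(z)\le\gamma$. Here $\gamma_0\ge0$ and $\gamma>0$ are constants.
\end{itemize}

Define the convex functions
\[
d_\gamma(z)=\int_z^1v^{-\gamma}dv,\qquad\phi_\gamma(z)=d_\gamma(z)+z-1\ge0 .
\]
By ${\bf(A_1)}$, the ratio $U'(vz)/U'(z)$ lies between $v^{-\gamma_0}$ and $v^{-\gamma}$. Integrating in $v$, we get
\begin{equation}\label{utility}
zU'(z)\,d_{\gamma_0}(\xi)\le U(z)-U(\xi z)\le zU'(z)\,d_\gamma(\xi),\qquad z>0,\ \xi\ge0 .
\end{equation}

\section{The Unrestricted problem}

As in \cite{gk}, we start from the solution without the guarantee and its martingale measure.

\begin{itemize}
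\item[${\bf(A_2)}$] There are an admissible strategy $(\pi^*,c^*,p^*)$ with wealth $Y$ and integrable utilities, a probability $\Q\sim\mathbb P$ with density process $Z$, and $y>0$, such that $c^*,p^*,Y_T>0$ and
\[
U_1'(t,c_t^*)=U_2'(t,p_t^*)=yZ_t,\qquad U_3'(Y_T)=yZ_T .
\]
The integral $\int\pi\,dS$ is a $\Q$-supermartingale for every admissible strategy, and a $\Q$-martingale for $\pi=\pi^*$. In the pure pension case the conditions on $c^*,p^*$ are dropped.
\item[${\bf(A_3)}$] There is $a\in[0,1)$ such that $Y_t\ge(1-a)Y_{t-}$ for all $t$.
\end{itemize}

We call $Y$ the fund. With continuous prices, ${\bf(A_3)}$ holds with $a=0$. Put
\[
A_t=\int_0^t(c_s^*+\mu(s)p_s^*)\,ds .
\]
Then $M=Y+A$ is a $\Q$-martingale, and $Y$ and $Y_-$ are positive on $[0,T]$. By concavity, $J^*=J(\pi^*,c^*,p^*)$ is the unrestricted optimum.

\begin{definition}
The {\it loss} of an admissible strategy is $\LL=(J^*-J)/y$. The {\it cost of the guarantee}, $\LL^K$, is the infimum of $\LL$ over the strategies that meet it.
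\end{definition}

The American put of \cite{gk} on $\lambda$ units of the fund has the price
\begin{equation}\label{put}
P(\lambda)=\sup_\tau\EQ\bigl[(K_\tau-\lambda Y_\tau)^+\bigr],
\end{equation}
where $\tau$ runs over the stopping times. Admissible wealth processes are $\Q$-supermartingales. Hence replacing $K_t$ by $\max_{s\ge t}K_s$ does not change the guarantee. It does not change $P$ either, by Jensen's inequality, because the holder can wait until the date of that maximum. {\it From now on $K$ is nonincreasing}, so that $K_0=\kappa$.

The OBPI rule holds at least $\varrho_0$ units of the fund, where $\varrho_0+P(\varrho_0)=1$. Since $P$ is convex and $P(0)=\kappa$, we have $1-\varrho_0\le P(1)/(1-\kappa)$. If the puts were traded, the loss would therefore be at most $d_\gamma(\varrho_0)=O(P(1))$.\\

\noindent{\bf Remark.} The OBPI payments cannot in general be financed. Take the market of \cite{gk} with power utility, a constant $K=\kappa>0$, and constant nonzero volatility, jump size, intensity and risk premium. Early exercise is then worthless, and OBPI pays $\varrho_0c^*$, $\varrho_0p^*$ and $\max(\varrho_0Y_T,\kappa)$. If an admissible strategy made these payments, ${\bf(A_2)}$ would give
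\[
X_t-\varrho_0Y_t=\EQ[(\kappa-\varrho_0Y_T)^+\mid\mathcal F_t].
\]
The left side would be a constant plus a bounded integral with respect to $S$. So the put would have the same price under all equivalent martingale measures. But raising the jump intensity of the measure multiplies $Y_T$, in law, by an independent nonconstant factor of mean one. This strictly raises the price (compare Bellamy and Jeanblanc \cite{bj}).\\

A lower bound for the cost follows from the usual duality argument.

\begin{lemma}\label{lower}
For every $\delta>0$ we have $\LL^K\ge(1-(1+\delta)^{-\gamma_0})P(1+\delta)$.
\end{lemma}

\begin{proof}
Put $w=1-(1+\delta)^{-\gamma_0}$. The tangents of $d_{\gamma_0}$ at $1$ and at $1+\delta$ give
\[
d_{\gamma_0}(\xi)\ge1-\xi,\qquad d_{\gamma_0}(\xi)\ge(1-w)(1-\xi)-w\delta .
\]
Take a strategy that meets the guarantee, with wealth $X$ and cumulative spending $A'$. Fix a stopping time $\tau$ and let $E=\{K_\tau>(1+\delta)Y_\tau\}$. We apply \eqref{utility} to each payment, using the second inequality on $E$ for the payments after $\tau$, including the pension, and the first one otherwise. Given $\mathcal F_\tau$, the payments after $\tau$ have $\Q$-mean $Y_\tau$ for the fund and at most $X_\tau$ for the strategy. Hence
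\begin{align*}
\LL&\ge\EQ\bigl[A_\tau-A'_\tau+(1-w\one_E)(Y_\tau-X_\tau)-w\delta\one_EY_\tau\bigr]\\
&\ge w\,\EQ\bigl[\one_E(X_\tau-(1+\delta)Y_\tau)\bigr]\ge w\,\EQ\bigl[(K_\tau-(1+\delta)Y_\tau)^+\bigr].
\end{align*}
It remains to take the supremum over $\tau$.
\end{proof}

\section{The restricted control problem}

We look for a strategy of the form $(\varrho_-\pi^*,\varrho c^*,\varrho p^*)$, as in \cite{gk}, but with no put attached. It holds $\varrho_t$ units of the fund and keeps the rest in the riskless account, so that
\begin{equation}\label{units}
X_t=1+\int_0^t\varrho_{s-}\,dY_s .
\end{equation}

To treat the pension like the other payments, we pay it out evenly over $[T,\bar T]$, where $\bar T=T+1$. On this interval we set
\[
\mathcal F_t=\mathcal F_T,\quad Y_t=(\bar T-t)Y_T,\quad K_t=(\bar T-t)K_T,\quad A_t=A_T+(t-T)Y_T .
\]
Then $M$ is still a martingale and $P$ is unchanged. Moreover, $\EQ[A_{\bar T}-A_\tau]=\EQ Y_\tau$ for every stopping time $\tau\le\bar T$.

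Suppose that $\varrho$ is bounded and bounded away from zero, and that \eqref{units} satisfies $X\ge K$ on $[0,\bar T]$. Then $X_T\ge Y_T\int_T^{\bar T}\varrho_t\,dt$. By \eqref{utility}, ${\bf(A_2)}$ and Jensen's inequality,
\begin{equation}\label{loss}
\LL\le\EQ\int_0^{\bar T}d_\gamma(\varrho_t)\,dA_t .
\end{equation}

We shall use two standard facts. Let $\Gamma$ be adapted, c\`adl\`ag and increasing, with values in $[0,m]$ for a constant $m$. Write $\Gamma_t=\int_0^m\one_{\{\tau(v)\le t\}}dv$, where $\tau(v)=\inf\{t:\Gamma_t\ge v\}$. First, for adapted c\`adl\`ag $G\ge0$,
\begin{equation}\label{randomized}
\EQ\int G\,d\Gamma\le m\sup_\tau\EQ G_\tau .
\end{equation}
Second, $\int\Gamma_-\,dM$ is a martingale. The same then holds for all bounded integrands whose total variation is bounded by a constant, as is the case for every integrand below.

\subsection{The strategy}

Choose $\lambda\in[\max(\kappa,1/2),2]$ and $\varepsilon,\eta,\beta\in(0,1/2]$ such that
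\[
b:=\lambda+\eta+\varepsilon-1\ge0,\qquad\theta_0:=1-\frac b{\lambda+\eta-\kappa}\ge\frac12 .
\]
Put $\eta_j=2^j\eta$, and let $n$ be the least integer with $\eta_{n-1}\ge\beta^{-2}$. Set $\tau_0=0$ and, for $0\le j<n$,
\[
\Lambda_j=\lambda+\eta_j,\qquad V^j=\Lambda_jY-K,\qquad\tau_{j+1}=\inf\{t\le T:K_t\ge(1-a)(\lambda+\beta\eta_j)Y_t\},
\]
with $\inf\emptyset=\bar T$. We call $[\tau_j,\tau_{j+1}]$ stage $j$; it may have length zero. We also write
\[
\sigma=\tau_n,\qquad R=1+\frac1{1-\beta},\qquad\Pi=\frac{P((1-a)\lambda)}{1-a}=\sup_\tau\EQ\Bigl(\frac{K_\tau}{1-a}-\lambda Y_\tau\Bigr)^+ .
\]
Starting from $\theta^0_0=\theta_0$, define on successive stages
\begin{equation}\label{theta}
\theta^j_t=1-(1-\theta^j_{\tau_j})\exp\Bigl(\int_{\tau_j}^t\frac{dK_s}{V^j_s}\Bigr),\qquad\theta^{j}_{\tau_{j}}=\theta^{j-1}_{\tau_{j}}\frac{V^{j-1}_{\tau_{j}}}{V^{j}_{\tau_{j}}}\quad(j\ge1).
\end{equation}
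The last ratio is read as $1$ when $\tau_j=\bar T$. The strategy is
\begin{equation}\label{strategy}
\varrho=\varepsilon+\Lambda_j\theta^j\ \text{ on }[\tau_j,\tau_{j+1}),\qquad\varrho=\varepsilon\ \text{ on }[\sigma,\bar T].
\end{equation}
We write $\theta$ for $\theta^j$ on $[\tau_j,\tau_{j+1})$.

The process $V^j$ is the surplus over the floor of a fictitious investor who holds $\Lambda_j$ units of the fund. This investor receives extra units whenever the fund approaches the floor, much as in the dynamic fund protection of Gerber and Pafumi \cite{gp}. The policyholder owns the share $\theta$ of that surplus, and a reserve of $\varepsilon$ units. Her share is diluted when units are added, and she buys it back with the money released as $K$ declines.

\begin{proposition}\label{admissible}
The strategy \eqref{strategy} is well defined and meets the guarantee. On stage $j$, the process $\theta^j$ is continuous and nondecreasing with values in $(0,1]$, and
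\begin{equation}\label{identity}
X=K+\varepsilon Y+\theta^jV^j\le(\Lambda_j+\varepsilon)Y .
\end{equation}
Moreover,
\begin{equation}\label{mass}
1\le\frac{V^j_{\tau_j}}{V^{j-1}_{\tau_j}}\le R\quad(1\le j<n),\qquad\EQ Y_{\tau_j}\le\frac{\Pi}{\beta\eta_{j-1}}\quad(1\le j\le n).
\end{equation}
\end{proposition}

\begin{proof}
We have $K\le(\lambda+\beta\eta_j)Y$ on $[0,\tau_{j+1}]$. At time $0$ this holds because $\kappa\le\lambda$. At later times it follows from the definition of $\tau_{j+1}$, the continuity of $K$ and ${\bf(A_3)}$. Thus $V^j\ge(1-\beta)\eta_jY$ on that interval. Since $V^{j+1}-V^j=\eta_jY$, this proves the first part of \eqref{mass}. It also gives the stated properties of $\theta^j$, which is defined at $\bar T$ by continuity.

At $\tau_j$, right continuity gives $K/(1-a)-\lambda Y\ge\beta\eta_{j-1}Y$. This proves the second part of \eqref{mass}.

By \eqref{theta}, $V^jd\theta^j=-(1-\theta^j)\,dK$. Hence, on stage $j$,
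\[
d(K+\varepsilon Y+\theta^jV^j)=(\varepsilon+\Lambda_j\theta^j)\,dY .
\]
The expression $K+\varepsilon Y+\theta^jV^j$ starts at $1$ by the choice of $\theta_0$, and it does not change when a new stage begins. This proves \eqref{identity}. After $\sigma$ we have $X_t=X_\sigma+\varepsilon(Y_t-Y_\sigma)\ge K_\sigma\ge K_t$.
\end{proof}

\subsection{The loss of the strategy}

The next lemma is the key step. It charges the logarithm of the dilution to a number of American puts that is only linear in the number of stages.

\begin{lemma}\label{key}
Let $0<s\le\theta_0$ and $f_s(z)=\phi_1(\min(z/s,1))$. Then
\[
\lambda\,\EQ\int_0^\sigma f_s(\theta_t)\,dA_t\le(n-1)\Bigl(\log R+\frac{2s+\one_{\{a>0\}}}{\beta}\Bigr)\Pi .
\]
\end{lemma}

\begin{proof}
The function $f=f_s$ is convex, nonincreasing and $C^1$ on $(0,1]$. It vanishes on $[s,1]$ and satisfies $-zf'(z)\le1$. Put $\psi(z)=\int_0^zf(v)(1-v)^{-1}dv$. By convexity, $0\le\psi'\le-f'$. Also
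\[
\psi(1)\le s\int_0^1\frac{\phi_1(v)}{1-v}\,dv=s\sum_{i\ge2}i^{-2}\le s .
\]

Let $B=\lambda Y-K$, so that $V^j=B+\eta_jY$ and $\sup_\tau\EQ B_\tau^-\le\Pi$. On stage $j$ we have $-f(\theta^j)\,dK=V^jd\psi(\theta^j)$. Integration by parts gives
\begin{align*}
d\bigl(Bf(\theta^j)\bigr)&=\lambda f(\theta^j)(dM-dA)+B\,d(f+\psi)(\theta^j)+\eta_jY\,d\psi(\theta^j)\\
&\le\lambda f(\theta^j)(dM-dA)-B^-df(\theta^j)+\eta_jY\,d\psi(\theta^j).
\end{align*}
On stage $0$ we have $f(\theta^0)=0$. When stage $j\ge1$ begins, $f(\theta)$ increases by
\[
\Delta_j=f(\theta^j_{\tau_j})-f(\theta^{j-1}_{\tau_j}),\qquad0\le\Delta_j\le\log\bigl(V^j_{\tau_j}/V^{j-1}_{\tau_j}\bigr)\le\log R .
\]
We sum over the stages and take expectations. The integrals against $M$ have mean zero, so
\[
\lambda\,\EQ\int_0^\sigma f(\theta)\,dA\le\EQ[I_1+I_2+I_3],
\]
where
\begin{gather*}
I_1=B_\sigma^-f(\theta^{n-1}_\sigma)-\sum_{j=1}^{n-1}\int_{\tau_j}^{\tau_{j+1}}B^-df(\theta^j),\\
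I_2=\sum_{j=1}^{n-1}\eta_j\int_{\tau_j}^{\tau_{j+1}}Y\,d\psi(\theta^j),\qquad I_3=\sum_{j=1}^{n-1}B_{\tau_j}\Delta_j .
\end{gather*}

The term $I_1$ is the integral of $B^-$ against an adapted increasing process. Its total mass is the sum of the decreases of $f(\theta)$ and of its final value. This equals $\sum_j\Delta_j\le(n-1)\log R$. So \eqref{randomized} gives $\EQ I_1\le(n-1)\Pi\log R$.

For $I_2$, apply \eqref{randomized} to $G=Y\one_{[\tau_j,\bar T]}$ and recall that $Y$ is a supermartingale. By \eqref{mass}, the $j$th term has mean at most $s\eta_j\EQ Y_{\tau_j}\le2s\Pi/\beta$.

If $a=0$, then $B_{\tau_j}\le0$, and so $I_3\le0$. In general, at time $\tau_j$,
\[
B\Delta_j\le V^{j-1}\log(V^j/V^{j-1})\le V^j-V^{j-1}=\eta_{j-1}Y .
\]
By \eqref{mass}, this has mean at most $\Pi/\beta$.
\end{proof}

To pass from the logarithm to other utilities, put
\[
H(z)=\sup_{z\le v\le1}\frac{\phi_\gamma(v)}{\phi_1(v)},
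\]
the ratio being extended by continuity at $v=1$. If $\gamma\le1$, then $H\le1$. If $\gamma>1$, the ratio is equivalent to $v^{1-\gamma}/((\gamma-1)\log(1/v))$ as $v\downarrow0$. With $h_\gamma$ as in the Introduction, it follows that
\begin{equation}\label{H}
1+d_\gamma(z)+H(z)\log(1/z)\le C_\gamma h_\gamma(z),\qquad0<z\le1/2 .
\end{equation}
Here and below, constants depend only on their subscripts and may change from line to line.

\begin{lemma}\label{decomposition}
The loss of the strategy \eqref{strategy} satisfies
\begin{equation}\label{split}
\LL\le\EQ\int_0^\sigma\phi_\gamma(\varrho)\,dA+\bigl(C_\beta+\beta d_\gamma(\varepsilon)\bigr)\Pi .
\end{equation}
On $[\tau_j,\tau_{j+1})$ we have
\begin{equation}\label{pointwise}
\phi_\gamma(\varrho)\le C_\gamma\Bigl[b^2+(1-\theta_0)^2+\eta_j^2\one_{\{j\ge1\}}+H(\varepsilon\vee\theta)f_{\theta_0}(\theta)\Bigr].
\end{equation}
If $\beta=1/2$ and $\eta=\varepsilon$, then
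\begin{equation}\label{master}
\LL\le C_\gamma\bigl[b^2+(1-\theta_0)^2+h_\gamma(\varepsilon)\Pi\bigr].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{units}, for every stopping time $\tau$,
\begin{equation}\label{budget}
\EQ\int_0^\tau(1-\varrho)\,dA=\EQ[X_\tau-Y_\tau].
\end{equation}
By \eqref{mass} and the choice of $n$, we have $\EQ Y_\sigma\le\beta\Pi$. By \eqref{identity}, $X_\sigma\le C_\beta Y_\sigma$. Splitting \eqref{loss} at $\sigma$ now gives \eqref{split}.

Since $\Lambda_j+\varepsilon\ge1$, we have $\varepsilon\vee\theta\le\varrho\le1+b+\eta_j-\eta_0$. If $\varrho\ge1$, then $\phi_\gamma(\varrho)\le\gamma(\varrho-1)^2/2$, and \eqref{pointwise} follows. Suppose that $\varrho<1$, and put $v=\varepsilon\vee\min(\theta/\theta_0,1)$. Then $\varrho\ge\theta_0v$, and
\[
\phi_\gamma(\varrho)\le\phi_\gamma(\theta_0v)=\phi_\gamma(\theta_0)+\theta_0^{1-\gamma}\phi_\gamma(v)+(\theta_0^{1-\gamma}-\theta_0)(1-v).
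\]
As $\theta_0\ge1/2$ and $\phi_\gamma(v)\ge\gamma(1-v)^2/2$, this is at most $C_\gamma[(1-\theta_0)^2+\phi_\gamma(v)]$. Finally $v\ge\varepsilon\vee\theta$, so $\phi_\gamma(v)\le H(\varepsilon\vee\theta)f_{\theta_0}(\theta)$. This proves \eqref{pointwise}.

We integrate \eqref{pointwise}, using $\EQ A_{\bar T}=1$ and
\begin{equation}\label{geometric}
\sum_{j=1}^{n-1}\eta_j^2\,\EQ[A_{\tau_{j+1}}-A_{\tau_j}]\le\sum_{j=1}^{n-1}\eta_j^2\,\EQ Y_{\tau_j}\le\frac{2\Pi}\beta\sum_{j=1}^{n-1}\eta_j\le C_\beta\Pi .
\end{equation}
For $\beta=1/2$ and $\eta=\varepsilon$ we have $n\le C\log(1/\varepsilon)$. Lemma \ref{key} with $s=\theta_0$ and \eqref{H} then give \eqref{master}.
\end{proof}

We can now compare the cost with the put in any given market.

\begin{theorem}\label{twosided}
Assume ${\bf(A_1)}$--${\bf(A_3)}$, and let $0<\delta\le\min(1/2,1-\kappa)$. Then
\[
\bigl(1-(1+\delta)^{-\gamma_0}\bigr)P(1+\delta)\le\LL^K\le\frac{C_\gamma h_\gamma(\delta)}{1-a}\,P\bigl((1-a)(1-\delta)\bigr).
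\]
The upper bound holds for the loss of the strategy \eqref{strategy} with $\lambda=1-\delta$, $\varepsilon=\eta=\delta/2$ and $\beta=1/2$.
\end{theorem}

\begin{proof}
These parameters give $b=0$ and $\theta_0=1$. Apply \eqref{master} and Lemma \ref{lower}.
\end{proof}

\section{The worst case cost}

\subsection{Lower bounds in the power utility case}

We build three markets in which no strategy does much better than \eqref{strategy}. All are pure pension models with $U_3'(z)=z^{-\gamma}$.

In each case we construct a bounded $\Q$-martingale $Y$, bounded away from zero, with $Y_0=1$. We take $S=Y$ and $d\mathbb P=Y_T^\gamma\,d\Q/\EQ Y_T^\gamma$. Then ${\bf(A_2)}$ holds with $\pi^*=1$, and every admissible strategy has the loss
\begin{equation}\label{powerloss}
\LL=\EQ\bigl[Y_T\,d_\gamma(X_T/Y_T)\bigr]\ge\EQ\bigl[Y_T\,\phi_\gamma(X_T/Y_T)\bigr].
\end{equation}

Let $W_1,W_2$ be independent Brownian motions under $\Q$, and cut $[0,T]$ into finitely many fixed intervals. In a {\it run}, $Y$ is an integral against $W_1$, stopped at the first of two given levels. The integrand is deterministic and its squared integral explodes at the end of the interval, so a level is reached in time. In a {\it toss}, $Y$ is constant and the increment of $W_2$ decides a coin. The coins switch the volatility on or off. Wealth is constant during a toss, so it is independent of the coin.

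For $\nu\in(0,1)$, $\alpha\in[0,1)$ and $q\in(0,\nu)$, define
\begin{gather*}
G(\delta)=(1-\nu)\,d_\gamma\Bigl(1-\frac{\nu\delta}{1-\nu}\Bigr)+\nu\,d_\gamma(1+\delta),\\
F_\alpha(q)=\min_{-\alpha\le\delta\le(1-\nu)/\nu}\Bigl\{G(\delta)+q\bigl[d_\gamma(\delta+\alpha)-d_\gamma(1+\delta)\bigr]\Bigr\}.
\end{gather*}

\begin{proposition}\label{onetoss}
There is a sequence of models with continuous $Y$, constant $K=(1-\alpha)\nu$ and $P(1-\alpha)\le q$, along which $\liminf\LL^K\ge F_\alpha(q)$.
\end{proposition}

\begin{proof}
Let $m$ be large. Run $Y$ from $1$ to $\nu$ or $m$. At $\nu$, toss a coin that shows heads with probability $q/\nu$. After heads, run $Y$ to $1/m$ or $m$. In all other cases $Y$ stays constant. The put pays only after heads, so $P(1-\alpha)\le q$.

Let $E_0$ be the event that the first run ends at $m$, and $E_1$ the event that it ends at $\nu$ and is followed by tails. Let $E_2$ and $E_3$ be the events that the second run ends at $m$ and at $1/m$. As $m\to\infty$, the weights $w_i=\EQ[Y_T\one_{E_i}]$ tend to $1-\nu$, $\nu-q$, $q$ and $0$.

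For a strategy that meets the guarantee, put $\xi_i=\EQ[X_T\one_{E_i}]/w_i$ and $\delta=\xi_1-1\ge-\alpha$. The mean wealth at the level $\nu$ is $(1+\delta)\nu$, whatever the coin shows. Since $X-K$ is a nonnegative supermartingale,
\[
w_0\xi_0+(1-w_0)(1+\delta)\le1,\qquad w_2\Bigl(\xi_2-\frac Km\Bigr)\le(w_2+w_3)(\delta+\alpha),\qquad w_3\xi_3\le1 .
\]
By \eqref{powerloss} and Jensen's inequality, $\LL\ge\sum_iw_id_\gamma(\xi_i)$. The function $d_\gamma$ is decreasing, and continuous as a map from $[0,\infty)$ to $(-\infty,\infty]$. Also $w_3d_\gamma(1/w_3)\to0$, and $\delta$ stays bounded. Letting $m\to\infty$ along subsequences on which $\delta$ converges gives the claim.
\end{proof}

The second market repeats the toss at many scales. Its geometric pattern is that of the extremal sequences in the prophet inequality of Hill and Kertz \cite{hk}.

\begin{proposition}\label{chain}
Let $\nu\in(0,1)$, $0<q\le\delta\le\nu/64$ and $0\le\alpha\le\delta$. There is a model with continuous $Y$, $K_0=(1-\alpha)\nu$ and $P(1-\alpha)\le q$, in which
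\[
\LL^K\ge c_{\gamma,\nu}\min\bigl(\delta^2,\ q\log(1/\delta)\bigr),\qquad c_{\gamma,\nu}>0 .
\]
\end{proposition}

\begin{proof}
Let $m_j=16^j\delta$, and let $N\ge1$ be the largest integer with $m_N\le\nu/4$. Then $N\ge c_\nu\log(1/\delta)$. Put $\nu_1=\nu$ and $\nu_{j+1}=\nu_j-m_j\ge\nu/2$.

First run $Y$ from $1$ to $\nu$ or $2$; it ends at $\nu$ with probability at least $1/2$. Then play rounds $j=1,\dots,N$, each made of three intervals.
\begin{enumerate}
\item Toss a coin. Heads has probability $q/m_1$ if $j=1$, and $1/16$ otherwise.
\item After heads, run $Y$ from $\nu_j$ to $\nu_{j+1}$ or $2$.
\item Keep $Y$ constant, while $K$ falls linearly from $(1-\alpha)\nu_j$ to $(1-\alpha)\nu_{j+1}$.
\end{enumerate}
The fund is frozen for ever after a tail or after reaching $2$. The deterministic floor $K$ is constant outside the intervals (3).

The put pays at most $m_j$ in round $j$, and only after $j$ heads. Its payoff is therefore dominated by the martingale $m_N\Q(\text{all coins show heads}\mid\mathcal F_t)$, which starts at $q$. Thus $P(1-\alpha)\le q$.

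Take a strategy that meets the guarantee. For $1\le j\le N+1$, let $v_j$ be the mean of $X-Y$ after $j-1$ rounds, given that the fund is not frozen. Let $e_j$ be the mean of $X_T-Y_T$, given that the run of round $j$ ends at $2$. Once started, that run ends at $2$ with probability $u_j=m_j/(2-\nu_{j+1})\in[m_j/2,m_j]$. The supermartingale property, the independence of the coins and the guarantee give
\begin{equation}\label{recursion}
v_j\ge(1-u_j)v_{j+1}+u_je_j,\qquad e_j\ge-2,\qquad v_{j+1}\ge m_j-\delta\ge\tfrac{15}{16}m_j .
\end{equation}

Suppose first that $v_1>\delta$. The fund is frozen at $\nu$ with probability at least $1/4$. By \eqref{powerloss} and Jensen's inequality, $\LL\ge\frac\nu4\phi_\gamma(1+\delta/\nu)\ge c_{\gamma,\nu}\delta^2$.

Suppose now that $v_1\le\delta$. By \eqref{recursion}, $(1-u_j)(v_{j+1}+2)\le v_j+2$. Put $\Sigma_j=\sum_{1\le i<j}m_i$, so that $\delta+\Sigma_j\le m_j/15\le1/60$ for $j\le N$. Then
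\[
v_j\le\frac{2+\delta}{1-\Sigma_j}-2\le\frac{m_j}7,\qquad u_je_j\le\frac{m_j}7-\frac34\cdot\frac{15}{16}m_j\le-\frac{m_j}2 .
\]
Hence $e_j\le-1/2$ in every round. The probability that the run of round $j$ takes place and ends at $2$ is at least $\frac12\cdot\frac q{m_j}(1-\Sigma_j)u_j\ge q/8$. These events are disjoint, so \eqref{powerloss} gives $\LL\ge Nq\,\phi_\gamma(3/4)/4$.
\end{proof}

The third market shows the effect of a rare jump.

\begin{proposition}\label{gap}
Let $0<a<1$, $1-a<\lambda\le1$ and $u=(\lambda+a-1)/2$. Let $\kappa>0$ satisfy $(1+u)\kappa<\lambda$. There are models satisfying ${\bf(A_3)}$, with $K\equiv\kappa$ and $P(\lambda)$ arbitrarily small, in which $\LL^K\ge c_\gamma\kappa u^4/a^2$, where $c_\gamma>0$.
\end{proposition}

\begin{proof}
Put $z=\kappa/\lambda$. Run $Y$ to $(1+u)z$ or $2$; the first level has probability at least $1/2$. From that level, let $Y$ jump at time $T$, independently of the past, to one of
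\[
z,\qquad(1+2u)z,\qquad z'=(1-a)(1+u)z .
\]
Give $z'$ a small positive probability and choose the other two so that $Y$ is a martingale. They are then at least $1/4$. Condition ${\bf(A_3)}$ holds, and the put on $\lambda$ units pays only at $z'$.

Given $\mathcal F_{T-}$, the difference $X_T-Y_T$ is an affine function of $Y_T$. Since $z'\le\kappa-uz$, the guarantee forces its value at $z'$ to be at least $uz$. Since $z-z'\le az$, its absolute value at one of the other two points is at least $uz/(1+a/u)$. At that point $|X_T/Y_T-1|\ge u^2/(4a)$, and \eqref{powerloss} gives the claim.
\end{proof}

\noindent{\bf Remark.} These markets show that the upper bound of Theorem \ref{twosided} is sharp in two ways.

First, the order of $h_\gamma(\delta)$ as $\delta\downarrow0$ cannot be improved, even for $a=0$. For $\gamma\le1$, use Proposition \ref{chain} with $\alpha=\delta$ and $q$ small. For $\gamma>1$, use Proposition \ref{onetoss} with $\alpha>0$. Since $G$ is positive except at $0$, the minimizer in $F_\alpha(q)$ tends to $0$ with $q$, and so $\liminf_{q\downarrow0}F_\alpha(q)/q\ge d_\gamma(\alpha)$.

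Second, by Proposition \ref{gap}, no bound $\LL^K\le CP(\lambda)$ holds in all markets when $1-a<\lambda\le1$.

\subsection{The main results}

In this subsection $\gamma>0$ and $\kappa\in(0,1)$ are fixed. We write $F=F_0$ with $\nu=\kappa$, and $\Theta=\gamma\kappa/(1-\kappa)$. The function $G$ is positive except at $0$, and $G(\delta)\sim\Theta\delta^2/2$ as $\delta\to0$. Minimizing $\Theta\delta^2/2+q\,d_\gamma(\delta)$, we find that, as $q\downarrow0$,
\begin{equation}\label{asymptotic}
F(q)\sim\begin{cases}
q/(1-\gamma),&\gamma<1,\\[2pt]
\frac12\,q\log(1/q),&\gamma=1,\\[2pt]
\frac{\gamma+1}{2(\gamma-1)}\,\Theta^{\frac{\gamma-1}{\gamma+1}}\,q^{\frac2{\gamma+1}},&\gamma>1 .
\end{cases}
\end{equation}

For a constant guarantee on a pure pension, one switch at a hitting time is enough. Such switches are familiar from stop-loss rules and robust hedging (Carr and Jarrow \cite{cj}, Brown {\it et al.} \cite{bhr}).

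\begin{theorem}\label{european}
Let $0<q<\kappa$. Consider all pure pension models that satisfy ${\bf(A_1)}$--${\bf(A_3)}$ with $a=0$, $K\equiv\kappa$ and $P(1)\le q$. The supremum of $\LL^K$ over these models equals $F(q)$.
\end{theorem}

\begin{proof}
Proposition \ref{onetoss} gives the lower bound. For the upper bound, let $\delta$ be the minimizer in $F(q)$, and put $\xi=1-\kappa\delta/(1-\kappa)$. Hold $\xi$ units of the fund until $Y$ hits $\kappa$, and $\delta$ units afterwards. As $Y$ has no downward jumps, the wealth is $\xi(Y-\kappa)+(1+\delta)\kappa$ before the switch and $\kappa+\delta Y$ after it. So the guarantee is met.

Let $E$ be the event that $Y$ hits $\kappa$ by time $T$. Since $d_\gamma$ is convex and decreasing,
\[
Y_T\,d_\gamma(X_T/Y_T)\le\begin{cases}
(Y_T-\kappa)\,d_\gamma(\xi)+\kappa\,d_\gamma(1+\delta)&\text{off }E,\\
Y_T\,d_\gamma(1+\delta)+(Y_T-\kappa)^+\bigl[d_\gamma(\delta)-d_\gamma(1+\delta)\bigr]&\text{on }E .
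\end{cases}
\]
Optional stopping gives $\EQ[(Y_T-\kappa)\one_E]=0$. Hence
\[
\EQ[(Y_T-\kappa)\one_{E^c}]=1-\kappa,\qquad\EQ[(Y_T-\kappa)^+\one_E]=\EQ(\kappa-Y_T)^+\le q .
\]
By \eqref{utility}, $\LL\le G(\delta)+q[d_\gamma(\delta)-d_\gamma(1+\delta)]=F(q)$.
\end{proof}

For $\gamma=3$, $\kappa=0.8$ and $q=10^{-4}$, the minimizer is close to $0.049$ and $F(q)\approx0.039$. This is the example of the Introduction.

We now allow consumption, life insurance, a declining floor and jumps. Let $\mathcal W(q,a)$ be the supremum of $\LL^K$ over all models that satisfy ${\bf(A_1)}$--${\bf(A_3)}$, with $K_0=\kappa$ and $P(1)\le q$. Put
\[
\omega_\gamma(q)=q\log(1/q)\quad(\gamma\le1),\qquad\omega_\gamma(q)=q^{2/(1+\gamma)}\quad(\gamma>1).
\]

\begin{theorem}\label{main}
There are positive constants $c$, $C$ and $q_0$, depending only on $\gamma$ and $\kappa$, such that
\begin{equation}\label{order}
c\bigl(a^2+\omega_\gamma(q)\bigr)\le\mathcal W(q,a)\le C\bigl(a^2+\omega_\gamma(q)\bigr),\qquad0<q\le q_0,\quad0\le a\le q_0 .
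\end{equation}
If $\gamma>1$, then
\begin{equation}\label{constant}
\lim_{q\downarrow0}\frac{\mathcal W(q,0)}{q^{2/(1+\gamma)}}=\frac{\gamma+1}{2(\gamma-1)}\Bigl(\frac{\gamma\kappa}{1-\kappa}\Bigr)^{\frac{\gamma-1}{\gamma+1}} .
\end{equation}
The upper bounds are achieved by strategies of the form \eqref{strategy}, with parameters depending only on $\gamma$, $\kappa$, $q$ and $a$.
\end{theorem}

\begin{proof}
{\it Lower bounds.} We have $\mathcal W(q,a)\ge\mathcal W(q,0)\ge F(q)$. For $\gamma>1$, \eqref{asymptotic} gives the term $\omega_\gamma(q)$ and the lower bound in \eqref{constant}. For $\gamma\le1$, use Proposition \ref{chain} with $\nu=\kappa$, $\alpha=0$ and $\delta=q^{1/3}$. Proposition \ref{gap} with $\lambda=1$ gives the term $a^2$.

\smallskip
{\it Upper bound in \eqref{order}.} Take $\lambda=1/(1-a)$, $\beta=1/2$ and $\varepsilon=\eta=q^{1/(1+\max(\gamma,1))}$. For small $q$ and $a$,
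\[
0\le b\le2(a+\varepsilon),\qquad1-\theta_0\le\frac b{1-\kappa}\le\frac12,\qquad\Pi\le2q .
\]
The bound follows from \eqref{master}.

\smallskip
{\it Upper bound in \eqref{constant}.} Let $a=0$ and $\gamma>1$, and fix $\beta\in(0,1/2]$. Take
\[
\delta=(q/\Theta)^{1/(1+\gamma)},\qquad\lambda=1,\qquad\varepsilon=\delta,\qquad\eta=\beta\delta .
\]
Then $b=(1+\beta)\delta$, $\Pi\le q$ and $q\delta^{1-\gamma}=\Theta\delta^2$. As $q\downarrow0$, we have $n\sim\log_2(1/\delta)$ and, by \eqref{mass}, $\EQ Y_{\tau_1}=O(\delta^\gamma)$. All error terms below are uniform over the models. We split the integral in \eqref{split} into three parts.

On stage $0$, put $b'=\kappa b/(1-\kappa)$. There
\[
1+b\ge\varrho\ge\varepsilon+\Lambda_0\theta_0=1-\frac{\kappa b}{\Lambda_0-\kappa}\ge1-b',
\]
and therefore $(\varrho-1)^2\le bb'+(b-b')(\varrho-1)$. By \eqref{budget} and \eqref{identity}, the last term integrates to $O(\delta\,\EQ Y_{\tau_1})=o(\delta^2)$. Since $\phi_\gamma''(1)=\gamma$,
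\[
\EQ\int_0^{\tau_1}\phi_\gamma(\varrho)\,dA\le\tfrac12(1+\beta)^2\Theta\delta^2+o(\delta^2).
\]

Next consider the part of $[\tau_1,\sigma)$ where $\theta>\beta^2/4$. There $H(\varepsilon\vee\theta)\le H(\beta^2/4)$. By \eqref{pointwise}, \eqref{geometric} and Lemma \ref{key} with $s=\theta_0$, this part contributes
\[
O(\delta^2\,\EQ Y_{\tau_1})+O(q\log(1/\delta))=o(\delta^2).
\]

Finally, where $\theta\le\beta^2/4$, we have $\theta\vee\delta\le\varrho<1$ for small $q$, because $\Lambda_j\le1+2\beta^{-2}$. With $s=\beta^2$,
\[
\phi_\gamma(\varrho)\le f_s(\theta)\sup_{\delta\le z\le s/4}\frac{\phi_\gamma(z)}{f_s(z)}=(1+o(1))\,\frac{\delta^{1-\gamma}}{(\gamma-1)\log(1/\delta)}\,f_s(\theta).
\]
By Lemma \ref{key}, this part contributes at most
\[
(1+o(1))\,\frac{\log R+2\beta}{\log2}\cdot\frac{\Theta\delta^2}{\gamma-1}.
\]

The remaining term of \eqref{split} is at most $\beta\Theta\delta^2/(\gamma-1)+o(\delta^2)$. Altogether,
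\[
\limsup_{q\downarrow0}\frac{\mathcal W(q,0)}{\Theta\delta^2}\le\frac{(1+\beta)^2}2+\frac1{\gamma-1}\Bigl(\frac{\log R+2\beta}{\log2}+\beta\Bigr).
\]
As $\beta\downarrow0$ we have $R\to2$, and the right side tends to $(\gamma+1)/(2(\gamma-1))$. Since $\Theta\delta^2=\Theta^{(\gamma-1)/(\gamma+1)}q^{2/(1+\gamma)}$, this proves \eqref{constant}.
\end{proof}

\section{Conclusion}

Under ${\bf(A_1)}$--${\bf(A_3)}$, the put price of the OBPI method still bounds the cost of a deterministic guarantee in an incomplete market, but not linearly. Volatility that cannot be hedged raises the worst case from order $q$ to $q\log(1/q)$ for $\gamma\le1$, and to $q^{2/(1+\gamma)}$ for $\gamma>1$. Downward jumps add a term of order $a^2$, however rare they are.

Comparing \eqref{asymptotic} with Theorem \ref{main} for $a=0$ shows the role of a declining floor. For $\gamma<1$ it is the source of the logarithm in the pure pension case. For $\gamma>1$ neither it, nor consumption, nor life insurance changes the leading constant. We have not determined the leading constant for $\gamma\le1$.

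\end{document}
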